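\documentclass[oneside]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\DU}{\Delta\mathcal{U}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Robust solutions beyond sharp minimizers]{First order dependence of
robust solutions on uncertainty sets beyond sharp minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend Pang's first order approximation of robust solutions from sharp
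minimizers to minimizers that move on a manifold as the cost vector varies.
The derivative of the robust solution is the gradient, with respect to the
cost vector, of the value of the tangential problem. For Clarke regular
semialgebraic data under a constraint qualification, this formula holds for
every compact uncertainty set and almost every cost vector.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A robust optimization problem asks for the best decision that stays feasible
for all values of the data in a given uncertainty set; see \cite{BGN09}. Take
the nominal problem
\begin{equation}\label{eq:nominal}
\min_x\ f(x)+c^Tx\quad\text{s.t. }\bar Ax-\bar b\in Q,
\end{equation}
with solution $\bar x$. Let $x_\epsilon$ be a solution when the constraint is
imposed for all $(A,b)\in(\bar A,\bar b)+\epsilon\DU$. In which direction does
$x_\epsilon$ leave $\bar x$?

Pang \cite[Theorem 5.3]{Pan10} answers this with a linearization, the
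\emph{tangential problem}. His key assumption is that its solution set
$\bar\Gamma$ is bounded. Its value $\tilde v$ is then the derivative of the
robust value at $\epsilon=0$, and $\bar\Gamma$ contains the cluster points of
$\frac1\epsilon(x_\epsilon-\bar x)$. But boundedness forces $\bar x$ to be a
sharp minimizer. It fails for every nonzero linear objective on a Euclidean
disc. There $\bar\Gamma$ is a line, so it does not locate $x_\epsilon$ either.

We recover the missing information by treating $\tilde v$ as a function of $c$,
which leads to the formula
\begin{equation}\label{eq:formula}
x_\epsilon=\bar x+\epsilon\nabla_c\tilde v(c,\DU)+o(\epsilon).
\end{equation}
Theorem \ref{thm:main} lets the nominal solution move with $c$ on a manifold of
any dimension, and dimension zero gives Pang's theorem. Its estimates are
uniform over all compact uncertainty sets, and the conclusions it shares with
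\cite{Pan10} do not need Clarke regularity. Theorem \ref{thm:generic} shows
that, for semialgebraic or definable data, the assumptions replacing
boundedness are automatic on a dense open set of cost vectors. One such set
serves for all uncertainty sets at once.

Several earlier results are close to ours. If the optimal value were
$\mathcal C^2$ in $(c,\epsilon)$, then \eqref{eq:formula} would be the classical
reciprocity relation \cite{Sam47}, but no such smoothness is available here.
The expansion of the value is classical for convex problems
\cite[Theorem 4.24]{BS00}. See \cite{BY23} for bounds with nonconvex sets, and
\cite{Wer10,CM17} for estimates of robust values. For $\mathcal C^2$ data, the
theory in \cite[Chapter 4]{BS00} differentiates solutions through a second
order expansion of the value, under second order regularity and sufficient
conditions; see also \cite{GK16} for Lipschitz estimates. In our setting $f$ may
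be nonsmooth, $Q$ may be nonconvex, and a second order expansion need not
exist. Generic smooth dependence of solutions of semialgebraic problems is
proved in \cite{BDL11,DIL16}. To treat perturbations of the constraints,
\cite{DIL16} makes the right-hand side generic as well, which gives
nondegeneracy. That does not apply here, since all the scenario constraints
coincide at $\epsilon=0$. We keep the constraints fixed.

Section \ref{sec:conic} states our result for conic programs. Section
\ref{sec:prelim} collects tools from variational analysis and tame geometry,
and Section \ref{sec:nonlin} sets up the general problem. We prove the main
result in Section \ref{sec:main} and verify its assumptions for definable data
in Section \ref{sec:generic}. The examples in Section \ref{sec:limits} show
where the results stop.

\section{Robust conic programming}\label{sec:conic}

We fix $\bar A\in\R^{k\times n}$ and $\bar b\in\R^k$ throughout. For a
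perturbation $u=(\Delta A,\Delta b)$, write
\[
z(x):=\bar Ax-\bar b,\qquad u(x):=(\Delta A)x-\Delta b,\qquad
|u|:=\|\Delta A\|+|\Delta b|.
\]

\begin{defn}(Uncertainty sets) An \emph{uncertainty set} is a compact set $\DU$
of perturbations with $0\in\DU$. It need not be convex. Its size is
$\|\DU\|:=\max_{u\in\DU}|u|$, and convergence of uncertainty sets refers to the
Hausdorff distance. For a closed set $Q\subset\R^k$, the \emph{robust feasible
set} is
\[
\Phi(\DU):=\{x\mid z(x)+u(x)\in Q\text{ for all }u\in\DU\}.
\]
It is contained in the nominal feasible set $\Phi:=\Phi(\{0\})$.
\end{defn}

In this section $f=0$ and $Q$ is a closed convex cone. If $\bar x$ is the
unique nominal solution for the cost $c$, the tangential problem is
\[
\tilde v(c,\DU):=\inf_\gamma\{c^T\gamma\mid \bar A\gamma+u(\bar x)\in
T_Q(z(\bar x))\text{ for all }u\in\DU\}.
\]
Note that $c$ also enters through $\bar x$. The next statement covers linear,
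second order cone, semidefinite and copositive programs.

\begin{cor}\label{cor:conic}(to Theorems \ref{thm:main} and \ref{thm:generic})
(First order approximation in conic programming) Suppose $Q$ is semialgebraic
and $z(x_0)\in\intr Q$ for some $x_0$. Let $\Omega$ be the interior of the set
of costs with finite nominal value. There is a dense open semialgebraic set
$G\subset\Omega$, on which the nominal solution $\bar x$ is unique, with the
following properties.
\begin{enumerate}
\item For each $c\in G$ there is a $C$ such that the robust solutions lie within
$C\|\DU\|$ of $\bar x$ whenever $\|\DU\|$ is small enough.
\item For each $c\in G$ and each $\DU$, the solutions of the tangential problem
form a nonempty affine subspace, and every cluster point of
$\frac1\epsilon(x_\epsilon-\bar x)$ is a Fr\'echet subgradient of
$\tilde v(\cdot,\DU)$ at $c$.
\item For each $\DU$, formula \eqref{eq:formula} holds for almost every $c\in G$.
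\end{enumerate}
\end{cor}
\begin{proof}
Convex sets are Clarke regular, and $\bar A(x_0-x)\in\intr T_Q(z(x))$ for every
$x\in\Phi$. So Theorem \ref{thm:generic} applies with $W=\Omega$.
\end{proof}

\begin{example}(A ball with box uncertainty) Minimize $c^Tx$, with $c\neq0$,
subject to the second order cone constraints $|x-\Delta b|\le1$ for all
$\|\Delta b\|_\infty\le\epsilon$. Then $\bar x=-c/|c|$, and the tangential
constraints reduce to $c^T\gamma\ge\|c\|_1$. So $\bar\Gamma$ is a hyperplane and
$\tilde v=\|c\|_1$. If no entry of $c$ vanishes, \eqref{eq:formula} selects the
point $\sign(c)$ of this hyperplane. Indeed, the robust constraint is
$\sum_i(|x_i|+\epsilon)^2\le1$, and $x_\epsilon=\bar x+\epsilon\sign(c)$ for
small $\epsilon$.
\end{example}

\section{Preliminaries in variational analysis and tame geometry}
\label{sec:prelim}

Our references for nonsmooth analysis are \cite{Cla83,RW98}. We write $\Ball$
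for the closed unit ball, $d_Q=d(\cdot,Q)$ for the distance to $Q$, and
$\iota_Q$ for the function equal to $0$ on $Q$ and $\infty$ elsewhere.

\begin{defn}(Cones and subgradients) For a closed set $Q$ and $z\in Q$, let
$T_Q(z)$ be the tangent (contingent) cone and $\hat T_Q(z)$ the Clarke tangent
cone. Let $N_Q(z)$ be the \emph{Clarke} normal cone, the polar of $\hat T_Q(z)$.
The set $Q$ is \emph{derivable} at $z$ if $d_Q(z+tw)=o(t)$ as $t\searrow0$ for
every $w\in T_Q(z)$. It is \emph{regular} at $z$ if $T_Q(z)=\hat T_Q(z)$, which
implies derivability.

For a locally Lipschitz $f$, let $\partial f$ be the \emph{Clarke}
subdifferential, and let
$df(x)(w):=\liminf_{t\searrow0}\frac1t[f(x+tw)-f(x)]$. The function is
\emph{directionally differentiable} at $x$ if this is a limit for all $w$. It is
\emph{regular} at $x$ if $df(x)(w)=\max_{\eta\in\partial f(x)}\eta^Tw$ for all
$w$, which implies directional differentiability. We put
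$\partial\iota_Q:=N_Q$ and $d\iota_Q(z):=\iota_{T_Q(z)}$.

For any real function $h$, the \emph{Fr\'echet subdifferential}
$\hat\partial h(c)$ is the closed convex set of all $\omega$ such that
$h(c+w)\ge h(c)+\omega^Tw+o(|w|)$.
\end{defn}

The cone $N_Q(z)$ is the closed cone generated by $\partial d_Q(z)$
\cite[Proposition 2.4.2]{Cla83}. The next result is due to Rockafellar.

\begin{prop}\label{pro:hyper}\cite[Theorem 2]{R79} (Interior tangents) If
$\bar w\in\intr\hat T_Q(\bar z)$, then $z+tw\in Q$ for all $z\in Q$ near
$\bar z$, all $w$ near $\bar w$ and all small $t\ge0$.
\end{prop}

In particular $\bar w\in\hat T_Q(z)$ for $z\in Q$ near $\bar z$. So when
$\intr\hat T_Q(\bar z)\neq\emptyset$, the map $N_Q$ has closed graph at $\bar z$.

We call a set or map \emph{definable} if it is definable in a fixed o-minimal
structure on the real field. The reader may take this to mean semialgebraic. We
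use the following facts, for which see \cite{vdDM96}.
\begin{itemize}
\item A set described by a first order formula in definable objects is
definable.
\item (Monotonicity) A definable real function on $(0,1)$ is $\mathcal C^1$ on
some interval $(0,a)$ and has a limit in $[-\infty,\infty]$ at $0$.
\item (Choice) A definable set-valued map with nonempty values has a definable
selection.
\item A definable map on an open set is $\mathcal C^2$ on a dense open definable
subset. The boundary of a definable set has measure zero.
\end{itemize}
A property holds for \emph{generic} $c$ in an open definable set if it holds on
a dense open definable subset. For a definable property, this is the same as
holding almost everywhere, and the same as not failing throughout any ball.

\begin{prop}\label{pro:chain}(Chain rule) Let $\phi$ be definable, and either
locally Lipschitz or the indicator of a closed set. If $x(\cdot)$ is a
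$\mathcal C^1$ curve in $\dom\phi$, then for almost every $t$ we have
$(\phi\circ x)'(t)=\eta^Tx'(t)$ for all $\eta\in\partial\phi(x(t))$.
\end{prop}
\begin{proof}
The Lipschitz case is \cite[Theorem 5.8]{DDKL20}, which rests on
\cite{BDLS07}. For $\phi=\iota_Q$, apply that case to $d_Q$.
\end{proof}

The next lemma is a standard kind of o-minimal argument; compare \cite{Loi98}.

\begin{lem}\label{lem:limit}(Differentiating a definable limit) Let
$W\subset\R^n$ be open, and let $g:W\times(0,1)\to\R^m$ be definable, with each
$g(c,\cdot)$ bounded near $0$. Put $g_0(c):=\lim_{t\searrow0}g(c,t)$. For generic
$c\in W$, there are a ball $B$ around $c$ and an $a>0$ such that $g_0$ is
$\mathcal C^1$ on $B$, $g$ is $\mathcal C^1$ on $B\times(0,a)$, and
$\nabla_cg(c,t)\to\nabla g_0(c)$ as $t\searrow0$.
\end{lem}
\begin{proof}
We first make an observation. Suppose a definable set $D$ contains a segment
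$\{c\}\times(0,a_c)$ for almost every $c$ in an open set. Then almost every such
$c$ has a neighborhood $B$ with $B\times(0,a)\subset D$ for some $a>0$. This is
because the definable sets $\{c\mid\{c\}\times(0,1/j)\subset D\}$,
$j\in\mathbb N$, cover almost all of the open set and have null boundaries.

The points near which $g$ is not $\mathcal C^1$ form a definable null set. By
Fubini's theorem, its fiber over almost every $c$ is null, hence finite. The
observation gives the smoothness of $g$, and $g_0$ is generically $\mathcal C^1$
because it is definable.

Let $h$ be a component of $g-g_0$. By monotonicity,
$\frac{\partial h}{\partial c_i}(c,t)$ has a limit in $[-\infty,\infty]$ for
generic $c$. Suppose this limit is nonzero on a set of positive measure. After
a change of sign, it exceeds some $\delta>0$ on a ball. By the observation,
$\frac{\partial h}{\partial c_i}>\delta$ on some $B\times(0,a)$. Integrating
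along a fixed segment in $B$ contradicts the pointwise convergence
$h(\cdot,t)\to0$.
\end{proof}

\section{Robust nonlinear programming with a varying cost}\label{sec:nonlin}

From now on $f:\R^n\to\R$ is locally Lipschitz, $Q\subset\R^k$ is closed and
$\Phi\neq\emptyset$. Several constraints are handled by taking $Q$ to be a
product. Let $f_c(x):=f(x)+c^Tx$, and let $v(c,\DU)$ and $S(c,\DU)$ be the
infimum and the set of minimizers of $f_c$ over $\Phi(\DU)$. We write $v(c)$ and
$S(c)$ when $\DU=\{0\}$, and put
\[
\Omega:=\intr\{c\mid v(c)>-\infty\}.
\]
The function $v$ is concave, hence continuous on $\Omega$. If
$c+\delta\Ball\subset\Omega$, then testing with the cost $c-\delta x/|x|$ gives
\begin{equation}\label{eq:coercive}
f_c(x)\ge\delta|x|+\min_{c+\delta\Ball}v\quad\text{for all }x\in\Phi.
\end{equation}
So for $c\in\Omega$, the set $S(c,\DU)$ is nonempty whenever $\Phi(\DU)$ is. Each
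of its points is a supergradient of $v(\cdot,\DU)$ at $c$. Where this function
is differentiable, its gradient is therefore the only solution.

\begin{defn}\cite[Definition 4.4]{Pan10} (Tangential problem) Suppose
$S(c)=\{\bar x\}$, and let $\bar z:=z(\bar x)$. The \emph{tangential problem} is
\[
\min_\gamma\ df_c(\bar x)(\gamma)\quad\text{s.t. }
\bar A\gamma+u(\bar x)\in T_Q(\bar z)\text{ for all }u\in\DU.
\]
Its feasible set is $\Gamma(c,\DU)$, its infimum is $\tilde v(c,\DU)$, and its
solution set is $\bar\Gamma(c,\DU)$.
\end{defn}

The \emph{constraint qualification} holds at $\bar x$ if
\begin{equation}\label{eq:CQ}
\bar A\gamma'\in\intr\hat T_Q(\bar z)\quad\text{for some }\gamma'.
\end{equation}
For regular $Q$ this is the condition in \cite{Pan10}, where moving along
$\gamma'$ is also the means of restoring feasibility. By Proposition
\ref{pro:hyper}, a large multiple $e$ of $\gamma'$ satisfies
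\begin{equation}\label{eq:e}
z'+t(\bar Ae+2\Ball)\subset Q\quad\text{for all }z'\in Q\text{ near }\bar z
\text{ and all small }t\ge0.
\end{equation}

\begin{lem}\label{lem:restore}(Restoring feasibility) Assume \eqref{eq:CQ}.
There is a $\rho\in(0,1]$ with $\rho|e|\le1$ such that the following hold for
$\delta\ge0$.
\begin{enumerate}
\item[(a)] If $|x-\bar x|$, $\|\DU\|$ and $\delta$ are at most $\rho$, and
$d_Q(z(x)+u(x))\le\delta$ for all $u\in\DU$, then $x+\delta e\in\Phi(\DU)$.
\item[(b)] If $d(\bar A\gamma+u(\bar x),T_Q(\bar z))\le\delta$ for all $u\in\DU$,
then $\gamma+\delta e\in\Gamma(c,\DU)$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), let $z'$ be a point of $Q$ nearest to $z(x)+u(x)$. Since
$|(\Delta A)e|\le1$, the point $z(x+\delta e)+u(x+\delta e)$ lies in
$z'+\delta(\bar Ae+2\Ball)$, and \eqref{eq:e} applies when $\rho$ is small. For
(b), note that \eqref{eq:e} and the definition of the tangent cone give
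$T_Q(\bar z)+\delta(\bar Ae+2\Ball)\subset T_Q(\bar z)$ for every $\delta\ge0$.
\end{proof}

\begin{lem}\label{lem:conv}(Limits of robust solutions) Let $c\in\Omega$ and
$S(c)=\{\bar x\}$. Suppose \eqref{eq:CQ} holds, $f$ is directionally
differentiable at $\bar x$, and $Q$ is derivable at $\bar z$.
\begin{enumerate}
\item[(a)] The function $\tilde v(c,\cdot)$ is finite, nonnegative, positively
homogeneous and continuous, and $\tilde v(c,\{0\})=0$.
\item[(b)] The set $S(c,\DU)$ is nonempty when $\|\DU\|$ is small, and its points
tend to $\bar x$ as $\|\DU\|\to0$.
\item[(c)] Suppose
\begin{equation}\label{eq:seq}
t_j\searrow0,\quad\DU_j\to\DU,\quad x_j\in S(c,t_j\DU_j),\quad
\tfrac1{t_j}(x_j-\bar x)\to\gamma.
\end{equation}
Then $\gamma\in\bar\Gamma(c,\DU)$ and
$\frac1{t_j}[v(c,t_j\DU_j)-v(c)]\to\tilde v(c,\DU)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t_j\searrow0$, $\DU_j\to\DU$ and $\xi\in\Gamma(c,\DU)$. The functions
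$w\mapsto\frac1{t_j}d_Q(\bar z+t_jw)$ are $1$-Lipschitz and tend to $0$ on
$T_Q(\bar z)$. They therefore do so uniformly on the compact set
$\{\bar A\xi+u(\bar x)\mid u\in\DU\}$. Hence $\bar x+t_j\xi$ violates the
constraints of $t_j\DU_j$ by $o(t_j)$, uniformly in the scenario. Lemma
\ref{lem:restore}(a) gives a point $\bar x+t_j\xi+o(t_j)$ in $\Phi(t_j\DU_j)$.
Taking the infimum over $\xi$, we get
\begin{equation}\label{eq:upper}
\limsup_{j\to\infty}\tfrac1{t_j}[v(c,t_j\DU_j)-v(c)]\le\tilde v(c,\DU).
\end{equation}
In particular $\tilde v\ge0$. Lemma \ref{lem:restore}(b) and the Lipschitz
continuity of $df_c(\bar x)$ show that $\tilde v(c,\cdot)$ is finite and
Lipschitz. The rest of (a) is clear.

Lemma \ref{lem:restore}(a) with $x=\bar x$ gives $v(c,\DU)\le v(c)+O(\|\DU\|)$.
Part (b) follows from \eqref{eq:coercive} and the uniqueness of $\bar x$.

In (c), each $u\in\DU$ is a limit of points $u_j\in\DU_j$. Since
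$z(x_j)+t_ju_j(x_j)\in Q$, we have $\gamma\in\Gamma(c,\DU)$. The quotient in
\eqref{eq:upper} converges to $df_c(\bar x)(\gamma)$, which is at least
$\tilde v(c,\DU)$. So equality holds.
\end{proof}

The optimality conditions involve only $n+1$ scenarios. This is what will allow
arbitrary uncertainty sets in Section \ref{sec:generic}.

\begin{lem}\label{lem:KKT}(Optimality conditions) In the setting of Lemma
\ref{lem:conv}, there is a $\kappa$ with the following property. If $\|\DU\|$ is
small and $x\in S(c,\DU)$, then
\[
c+\eta+\sum_{i=0}^n(\bar A+\Delta A_i)^T\lambda_i=0
\]
for some $\eta\in\partial f(x)$, $u_i=(\Delta A_i,\Delta b_i)\in\DU$ and
$\lambda_i\in N_Q(z(x)+u_i(x))\cap\kappa\Ball$.
\end{lem}
\begin{proof}
Let $h(x'):=\max_{u\in\DU}d_Q(z(x')+u(x'))$, and let $\kappa$ be $|e|$ times a
Lipschitz constant of $f_c$ on $\bar x+2\Ball$. For $x'$ near $x$, Lemma
\ref{lem:restore}(a) gives $x'+h(x')e\in\Phi(\DU)$. So $x$ is a local minimizer
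of $f_c+\kappa h$, and $0\in c+\partial f(x)+\kappa\partial h(x)$. Clarke's rules
for maxima and compositions \cite[Theorems 2.8.2 and 2.3.10]{Cla83}, with the
closedness of the graph of $\partial d_Q$, give
\[
\partial h(x)\subset\conv\bigcup_{u\in\DU}(\bar A+\Delta A)^T
\partial d_Q(z(x)+u(x)),
\]
where the union is compact. Now apply Carath\'eodory's theorem.
\end{proof}

When $S(c)=\{\bar x\}$, define the multiplier set
\[
\Lambda(c):=\Big\{(\lambda_0,\dots,\lambda_n)\ \Big|\ \lambda_i\in N_Q(\bar z),\
-c-\bar A^T\textstyle\sum_i\lambda_i\in\partial f(\bar x)\Big\}.
\]
Suppose $f$ is regular at $\bar x$ and $Q$ is regular at $\bar z$. For
$\gamma\in\Gamma(c,\DU)$, $(\lambda_i)\in\Lambda(c)$ and $u_i\in\DU$, we have
$df_c(\bar x)(\gamma)\ge-\sum_i\lambda_i^T\bar A\gamma\ge\sum_i\lambda_i^Tu_i(\bar x)$.
This gives the weak duality inequality
\begin{equation}\label{eq:weak}
\tilde v(c,\DU)\ge\sum_{i=0}^n\lambda_i^Tu_i(\bar x).
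\end{equation}

We turn to the dependence on $c$. The next lemma is the concave case of a
classical fact about gradient maps of constant rank \cite{HN59}.

\begin{lem}\label{lem:flat}(Flat fibers) Suppose $v$ is $\mathcal C^2$ near $c$,
and $J:=\nabla^2v$ has constant rank there. Put $y:=\nabla v$. There is a
$\delta>0$ such that $y(c'+w)=y(c')$ whenever $|c'-c|<\delta$, $|w|<\delta$ and
$w\in\ker J(c')$.
\end{lem}
\begin{proof}
Let $B$ be an open ball of radius $2\delta$ around $c$ on which the assumptions
hold, and let $F:=\{c''\in B\mid y(c'')=y(c')\}$. This is the set of maximizers
in $B$ of the concave function $c''\mapsto v(c'')-y(c')^Tc''$, so it is convex.
By the constant rank theorem, it is a manifold with tangent space $\ker J(c')$
at $c'$. Convexity gives $F\subset c'+\ker J(c')$, and $F$ is open in this affine
space since the dimensions agree. As $F$ is also closed in $B$, it equals
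$B\cap(c'+\ker J(c'))$.
\end{proof}

Our last definition asks a nonsmooth function to have a symmetric second
derivative, but only when one of the two directions is tangent to a given
manifold.

\begin{defn}\label{def:sym}(Symmetry along a map) Let $\phi$ be locally Lipschitz
or the indicator of a closed set. Let $W\subset\R^n$ be open, and let
$p:W\to\dom\phi$ and $\phi\circ p$ be $\mathcal C^1$. Put
\[
\tau_c(\eta):=\nabla p(c)^T\eta-\nabla(\phi\circ p)(c).
\]
We say $\phi$ is \emph{symmetric along $p$ at $c$} if the following holds
whenever $t_j\searrow0$, $\xi_j\to\xi$, $\eta_j\in\partial\phi(p(c)+t_j\xi_j)$
and $\eta_j\to\eta$. There is a selection $\sigma(c')\in\partial\phi(p(c'))$,
defined near $c$ and differentiable at $c$, such that $\sigma(c)=\eta$ and, along
a subsequence,
\begin{equation}\label{eq:sym}
\tfrac1{t_j}\tau_c(\eta_j)\to\nabla\sigma(c)^T\xi
\qquad\text{and}\qquad\eta^T\xi=d\phi(p(c))(\xi).
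\end{equation}
\end{defn}

Taking $\xi_j=0$ and $\eta_j=\eta$ shows that symmetry implies
\begin{equation}\label{eq:proj}
\tau_c(\eta)=0\quad\text{for all }\eta\in\partial\phi(p(c)).
\end{equation}
Boundedness of the quotient in \eqref{eq:sym} is a pointwise form of Verdier's
condition, which is used in optimization in \cite{BHS24,DDJ21}. We also need to
identify the limit. The equality in \eqref{eq:sym} is semismoothness.

\begin{example}(Examples of symmetry) (a) A $\mathcal C^2$ function is symmetric
along any $p$, with $\sigma=\nabla\phi\circ p$.

(b) Suppose that $Q=F^{-1}(K)$ near $p(c)$, where $K$ is a closed convex cone,
$F$ is $\mathcal C^2$ with surjective derivative, and $F\circ p=0$. Put
$z_j=p(c)+t_j\xi_j$. Then $\eta_j=\nabla F(z_j)^T\mu_j$, where $\mu_j$ is polar
to $K$, $\mu_j^TF(z_j)=0$, and $\mu_j$ converges to some $\mu$. Since
$\nabla F(p(c))\nabla p(c)=0$, the selection $\sigma(c')=\nabla F(p(c'))^T\mu$
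satisfies \eqref{eq:sym} for $\phi=\iota_Q$. This covers the semidefinite cone
when $p(c')$ has constant rank.
\end{example}

\section{Main result: Differentiating the tangential problem}\label{sec:main}

Let $\Gamma^*(c,\DU)$ be the set of all cluster points of
$\frac1\epsilon(x_\epsilon-\bar x)$ as $\epsilon\searrow0$, where
$x_\epsilon\in S(c,\epsilon\DU)$.

\begin{thm}\label{thm:main}(First order behavior of robust solutions) Let
$W\subset\Omega$ be open. Suppose
\begin{enumerate}
\item $v$ is $\mathcal C^2$ on $W$, and $J:=\nabla^2v$ has locally constant rank.
We write $y:=\nabla v$ for the nominal solution.
\item For every $c\in W$, $f$ is directionally differentiable at $y(c)$, $Q$ is
derivable at $z(y(c))$, and \eqref{eq:CQ} holds at $y(c)$.
\item Either $J=0$ on $W$, or $f$ is symmetric along $y$ and $\iota_Q$ is
symmetric along $z\circ y$ at every point of $W$.
\end{enumerate}
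Let $c\in W$ and $\bar x=y(c)$. Then the following hold.
\begin{enumerate}
\item[(a)] There is a $C$ such that
$\emptyset\neq S(c,\DU)\subset\bar x+C\|\DU\|\Ball$ for all uncertainty sets with
$\|\DU\|$ small enough.
\item[(b)] $v(c,\DU)=v(c)+\tilde v(c,\DU)+o(\|\DU\|)$ as $\|\DU\|\to0$.
\item[(c)] $\emptyset\neq\Gamma^*(c,\DU)\subset\bar\Gamma(c,\DU)$ for every $\DU$.
\end{enumerate}
Suppose in addition that $f$ is regular on $y(W)$ and $Q$ is regular on
$z(y(W))$.
\begin{enumerate}
\item[(d)] If $\hat\partial_c\tilde v(c,\DU)\neq\emptyset$, then
$\bar\Gamma(c,\DU)$ is a translate of $\range J(c)$, and
\[
\Gamma^*(c,\DU)\subset\hat\partial_c\tilde v(c,\DU)\subset\bar\Gamma(c,\DU).
\]
In particular, if $\tilde v(\cdot,\DU)$ is differentiable at $c$, then
\eqref{eq:formula} holds for every choice of $x_\epsilon\in S(c,\epsilon\DU)$.
\end{enumerate}
\end{thm}

\begin{proof}
There are five steps. We write $J$ for the symmetric matrix $J(c)$. For small
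$w\in\ker J$, Lemma \ref{lem:flat} shows that the tangential problems for $c$ and
$c+w$ have the same feasible set. Hence
\begin{equation}\label{eq:fiber}
\tilde v(c+w,\DU)\le\tilde v(c,\DU)+w^T\gamma\quad\text{for small }w\in\ker J
\text{ and }\gamma\in\bar\Gamma(c,\DU).
\end{equation}

\textbf{Step 1: Passing to the limit in the optimality conditions.}

In this step we assume the second alternative in (3), and take sequences as in
\eqref{eq:seq}. For large $j$, Lemma \ref{lem:KKT} gives
\begin{equation}\label{eq:KKTj}
c+\eta_j+\sum_{i=0}^n(\bar A+t_j\Delta A_{ij})^T\lambda_{ij}=0,
\end{equation}
where $\eta_j\in\partial f(x_j)$, $u_{ij}=(\Delta A_{ij},\Delta b_{ij})\in\DU_j$,
and $\lambda_{ij}$ is normal to $Q$ at $z_{ij}:=z(x_j)+t_ju_{ij}(x_j)$. All of
these are bounded, so we may assume that they converge. Let
$u_i=(\Delta A_i,\Delta b_i)\in\DU$ be the limit of $u_{ij}$. Then
\[
\tfrac1{t_j}(z_{ij}-\bar z)\to\zeta_i:=\bar A\gamma+u_i(\bar x).
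\]

Since $f(y(c'))=v(c')-c'^Ty(c')$, the function $f\circ y$ is $\mathcal C^1$ with
gradient $-J(c')c'$. The map $\tau_{c'}$ of Definition \ref{def:sym} is therefore
$\eta\mapsto J(c')(c'+\eta)$ for $f$, and $\lambda\mapsto J(c')\bar A^T\lambda$
for $\iota_Q$. Apply symmetry to $\eta_j$ and to each $\lambda_{ij}$ in turn,
passing to subsequences. We obtain selections $\sigma(c')\in\partial f(y(c'))$
and $\lambda_i(c')\in N_Q(z(y(c')))$, differentiable at $c$, with
$\eta_j\to\sigma(c)$, $\lambda_{ij}\to\lambda_i(c)$ and
\begin{align}
\tfrac1{t_j}J(c+\eta_j)&\to\nabla\sigma(c)^T\gamma,&
\sigma(c)^T\gamma&=df(\bar x)(\gamma),\label{eq:limf}\\
\tfrac1{t_j}J\bar A^T\lambda_{ij}&\to\nabla\lambda_i(c)^T\zeta_i,&
\lambda_i(c)^T\zeta_i&=0.\label{eq:limQ}
\end{align}
Define the residual and the dual value of these selections by
\[
r(c'):=c'+\sigma(c')+\bar A^T\sum_i\lambda_i(c'),\qquad
m(c'):=\sum_i\lambda_i(c')^Tu_i(y(c')).
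\]
The limit of \eqref{eq:KKTj} is $r(c)=0$. By \eqref{eq:proj}, $J(c')r(c')=0$ for
$c'$ near $c$. Since $J(\cdot)$ is continuous, it follows that $J\nabla r(c)=0$.
Thus
\begin{equation}\label{eq:r}
r(c')\in\ker J(c'),\qquad\text{and}\qquad\nabla r(c)^T\text{ vanishes on }\range J.
\end{equation}
Now multiply \eqref{eq:KKTj} by $J/t_j$ and let $j\to\infty$. This gives
\[
\nabla\sigma(c)^T\gamma+\sum_i\nabla\lambda_i(c)^T\bar A\gamma
+\sum_i\big[\nabla\lambda_i(c)^Tu_i(\bar x)+J\Delta A_i^T\lambda_i(c)\big]=0.
\]
The first two terms add up to $(\nabla r(c)-I)^T\gamma$, and the last sum is
$\nabla m(c)$. Also, $r(c)=0$ and the equalities in \eqref{eq:limf} and
\eqref{eq:limQ} give
$m(c)=-\sum_i\lambda_i(c)^T\bar A\gamma=df_c(\bar x)(\gamma)$. By Lemma
\ref{lem:conv}(c), $\gamma$ solves the tangential problem. We conclude that
\begin{equation}\label{eq:m}
m(c)=\tilde v(c,\DU),\qquad\nabla m(c)=\gamma-\nabla r(c)^T\gamma.
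\end{equation}

\textbf{Step 2: The Lipschitz estimate (a).}

Solutions exist by Lemma \ref{lem:conv}(b). If (a) fails, there are sets $\DU_j'$
with $\|\DU_j'\|\to0$ and points $x_j\in S(c,\DU_j')$ with
$t_j:=|x_j-\bar x|>j\|\DU_j'\|$. Then $t_j\to0$. Along a subsequence,
\eqref{eq:seq} holds with $\DU_j=\frac1{t_j}\DU_j'$, $\DU=\{0\}$ and
$|\gamma|=1$. So $\gamma\in\bar\Gamma(c,\{0\})$. As $\tilde v(\cdot,\{0\})=0$ on
$W$, \eqref{eq:fiber} gives $\gamma\in(\ker J)^\perp=\range J$. If $J=0$, this is
a contradiction. Otherwise Step 1 applies, with $m\equiv0$. Then \eqref{eq:m} and
\eqref{eq:r} give $\gamma=\nabla r(c)^T\gamma=0$, again a contradiction.

\textbf{Step 3: Parts (b) and (c).}

Part (c) follows from (a) and Lemma \ref{lem:conv}(c). For (b), take any sets
$\DU_j'$ with $t_j:=\|\DU_j'\|\searrow0$, and put $\DU_j:=\frac1{t_j}\DU_j'$. The
nonempty compact subsets of a ball form a compact space. So by (a), every
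subsequence has a further subsequence satisfying \eqref{eq:seq}. Along it, Lemma
\ref{lem:conv} shows that $\frac1{t_j}[v(c,\DU_j')-v(c)]$ and
$\frac1{t_j}\tilde v(c,\DU_j')$ both tend to $\tilde v(c,\DU)$. This proves (b).

\textbf{Step 4: The shape of $\bar\Gamma$.}

Assume the hypotheses of (d), drop $\DU$ from the notation, and let
$\omega\in\hat\partial\tilde v(c)$. Comparing the subgradient inequality with
\eqref{eq:fiber} gives
\begin{equation}\label{eq:range}
\gamma-\omega\in\range J\quad\text{for all }\gamma\in\bar\Gamma(c).
\end{equation}
For any $w$, the curve $t\mapsto y(c+tw)$ lies in $\Phi$, has velocity $Jw$ at
$t=0$, and $f_c$ has derivative zero along it there. So
$\bar AJw\in T_Q(\bar z)$ and $df_c(\bar x)(Jw)=0$. By regularity, $T_Q(\bar z)$
is a convex cone and $df_c(\bar x)$ is sublinear. Hence
$\bar\Gamma(c)+\range J\subset\bar\Gamma(c)$. Since $\bar\Gamma(c)\neq\emptyset$,
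we get $\bar\Gamma(c)=\omega+\range J$. In particular $\omega\in\bar\Gamma(c)$.

\textbf{Step 5: Cluster points are subgradients.}

Let $\gamma\in\Gamma^*(c)$. If $J=0$, then $\gamma=\omega$ by \eqref{eq:range}.
Otherwise, apply Step 1 with $\DU_j=\DU$. Fix $N\in\mathbb N$. For small $w$,
write $c'=c+w$ and $r=r(c')$, so that $r=\nabla r(c)w+o(|w|)$. By \eqref{eq:r} and
Lemma \ref{lem:flat}, $y$ equals $y(c')$ on the segment from $c'-r$ to $c'+Nr$.
On this segment $\tilde v$ is an infimum of affine functions, so it is concave:
\begin{equation}\label{eq:concave}
\tilde v(c')\ge\tfrac N{N+1}\tilde v(c'-r)+\tfrac1{N+1}\tilde v(c'+Nr).
\end{equation}
The definition of $r$ shows that $(\lambda_i(c'))\in\Lambda(c'-r)$. So
\eqref{eq:weak} and \eqref{eq:m} give
\[
\tilde v(c'-r)\ge m(c')=\tilde v(c)+\gamma^Tw-\gamma^Tr+o(|w|).
\]
By \eqref{eq:r} and \eqref{eq:range}, $\omega^Tr=\gamma^Tr+o(|w|)$. So the
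subgradient inequality for $\omega$ gives
\[
\tilde v(c'+Nr)\ge\tilde v(c)+\omega^Tw+N\gamma^Tr+o(|w|).
\]
When these two bounds are inserted in \eqref{eq:concave}, the terms in
$\gamma^Tr$ cancel. Therefore
$\frac1{N+1}(N\gamma+\omega)\in\hat\partial\tilde v(c)$. This set is closed, so
it contains $\gamma$.

If $\tilde v$ is differentiable at $c$, then $\nabla\tilde v(c)$ is the only
cluster point of $\frac1\epsilon(x_\epsilon-\bar x)$. These quotients are bounded
by (a), and \eqref{eq:formula} follows.
\end{proof}

Step 1 also shows that the bound \eqref{eq:weak} is attained.

\begin{cor}\label{cor:dual}(Dual formula) Assume (1), (2), the second alternative
in (3), and the regularity assumed for (d). Then for all $c\in W$ and all $\DU$,
\[
\tilde v(c,\DU)=\max\Big\{\sum_{i=0}^n\lambda_i^Tu_i(y(c))\ \Big|\
(\lambda_i)\in\Lambda(c),\ u_i\in\DU\Big\}.
\]
\end{cor}
\begin{proof}
Apply Step 1 to a point of $\Gamma^*(c,\DU)$, and combine \eqref{eq:m} with
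\eqref{eq:weak}.
\end{proof}

\begin{rem}(Pang's theorem is the case of rank zero) Assume the hypotheses of
\cite[Theorem 5.3]{Pan10}, in which $c=0$. As in the proof there, we take them to
include $0\in\DU$ and $\bar\Gamma\neq\emptyset$. Suppose
$\bar Ah\in T_Q(\bar z)$ and $df(\bar x)(h)\le0$. Regularity gives
$\bar\Gamma+\R_+h\subset\bar\Gamma$, so $h=0$ by boundedness. By compactness of the
unit sphere, there is then a $\delta>0$ with
$f(x)\ge f(\bar x)+\delta|x-\bar x|$ for all feasible $x$ in a small closed ball
$B$ around $\bar x$.

Add $x\in B$ as a constraint without uncertainty, and extend $f|_B$ to a
Lipschitz function. By the compactness hypothesis of \cite{Pan10}, this changes
nothing for small $\epsilon$. Now $y(c)=\bar x$ for $|c|<\delta$, so $J=0$ and
Theorem \ref{thm:main} applies. Parts (a)--(c) contain all the conclusions of
\cite[Theorem 5.3]{Pan10}.
\end{rem}

\section{Generic costs for definable problems}\label{sec:generic}

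We now show that, for definable data, the constraint qualification is the only
one of the assumptions (1)--(3) that needs checking. The main point is that
symmetry is generic. As in Loi's work on Verdier's condition \cite{Loi98}, we
choose a counterexample definably at each point of an open set, and then
differentiate it.

\begin{lem}\label{lem:symgen}(Symmetry is generic) Let $\phi$ and $p$ be as in
Definition \ref{def:sym}, and definable. If $\phi=\iota_Q$, suppose
$\intr\hat T_Q(p(c))\neq\emptyset$ for all $c\in W$. Then $\phi$ is symmetric along
$p$ at generic $c\in W$.
\end{lem}
\begin{proof}
To allow for unbounded quotients, write $[a]:=a/(1+|a|)$. For $t>0$, let
\[
X(c,t):=\big\{\big(\xi,\eta,[\tfrac1t\tau_c(\eta)]\big)\ \big|\
\eta\in\partial\phi(p(c)+t\xi)\big\},
\]
which is nonempty. Call $(\xi,\eta,\alpha)$ a \emph{limit triple} at $c$ if its
distance to $X(c,t)$ has lower limit $0$ as $t\searrow0$. By monotonicity, this
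distance then tends to $0$. Also $\eta\in\partial\phi(p(c))$, since $\partial\phi$
has closed graph at $p(c)$. Call the triple \emph{good} if
$\eta^T\xi=d\phi(p(c))(\xi)$ and there is a matrix $D$ with
\[
\alpha=[D^T\xi]\quad\text{and}\quad
d\big(\eta+Dw,\partial\phi(p(c+w))\big)=o(|w|).
\]
These notions are definable. If all limit triples at $c$ are good, then $\phi$ is
symmetric at $c$. Indeed, pass to a subsequence along which
$[\frac1{t_j}\tau_c(\eta_j)]$ converges, and let $\sigma(c+w)$ be the projection of
$\eta+Dw$ onto $\partial\phi(p(c+w))$.

So if the lemma fails, every $c$ in some open ball has a limit triple that is not
good. Choose one definably, say $(\xi_0(c),\eta_0(c),\alpha_0(c))$. Then choose
definably a point of $X(c,t)$ whose distance to this triple is within $t$ of the
infimum. This gives definable maps $\xi(c,t)\to\xi_0(c)$ and
$\eta(c,t)\to\eta_0(c)$, with $[\frac1t\tau_c(\eta(c,t))]\to\alpha_0(c)$. Put
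\[
x(c,t):=p(c)+t\xi(c,t),\qquad g(c,t):=\tfrac1t\big(\phi(x(c,t))-\phi(p(c))\big).
\]

Fix $c$. By monotonicity, each component of $\partial x/\partial t$ has a limit as
$t\searrow0$. By the mean value theorem, the limit vector is $\xi_0(c)$.
Integrating the chain rule of Proposition \ref{pro:chain} in $t$ gives
\[
g(c,t)\to\eta_0(c)^T\xi_0(c).
\]
This limit also equals $d\phi(p(c))(\xi_0(c))$. For Lipschitz $\phi$ this holds
because $\xi(c,t)\to\xi_0(c)$, and for an indicator both numbers are zero.

Now take a $c$ at which Lemma \ref{lem:limit} applies to $(\xi,\eta,g)$. For fixed
small $t$, apply the chain rule to $x(\cdot,t)$ along coordinate lines in the ball
$B$ of that lemma. It gives
\[
\nabla_cg(c,t)=\tfrac1t\tau_c(\eta(c,t))+\nabla_c\xi(c,t)^T\eta(c,t).
\]
Each component holds at first almost everywhere on the corresponding lines, and
then everywhere by continuity. Letting $t\searrow0$, we obtain
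\[
\tfrac1t\tau_c(\eta(c,t))\to\nabla(\eta_0^T\xi_0)(c)-\nabla\xi_0(c)^T\eta_0(c)
=\nabla\eta_0(c)^T\xi_0(c).
\]
Since $\eta_0$ is a selection of $\partial\phi\circ p$, the triple chosen at $c$ is
good, with $D=\nabla\eta_0(c)$. This is a contradiction.
\end{proof}

The next lemma will supply the subgradients needed in part (d). It is close to
the generic regularity results for definable set-valued maps in \cite{DP11}.

\begin{lem}\label{lem:select}(Differentiable selections) Let $\Lambda$ be a
definable set-valued map on an open set $W$, with nonempty compact values. Generic
$c\in W$ has a neighborhood $B$ and a constant $L$ with the following property. For
all $c'\in B$ and $\lambda\in\Lambda(c')$, some selection of $\Lambda$ takes the
value $\lambda$ at $c'$ and has a derivative there of norm at most $L$.
\end{lem}
\begin{proof}
Let $\mu(c,\lambda)\in[0,\infty]$ be the infimum of $\|D\|$ over the matrices $D$
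with $d(\lambda+Dw,\Lambda(c+w))=o(|w|)$. Put
$M(c):=\sup_{\lambda\in\Lambda(c)}\mu(c,\lambda)$. Suppose $M=\infty$ on an open
ball, and choose definably $\lambda(c,t)\in\Lambda(c)$ with
$\mu(c,\lambda(c,t))>1/t$. Each $\lambda(c,\cdot)$ is bounded. By Lemma
\ref{lem:limit}, for generic $c$ the bound
$\mu(c,\lambda(c,t))\le\|\nabla_c\lambda(c,t)\|=O(1)$ holds as $t\searrow0$. This
is a contradiction. So the definable function $M$ is generically finite, and hence
generically locally bounded. Projecting $\lambda+Dw$ onto $\Lambda(c'+w)$ gives the
selections.
\end{proof}

\begin{thm}\label{thm:generic}(Generic first order approximation) Let $f$ and $Q$
be definable. Let $W\subset\Omega$ be an open definable set such that
\eqref{eq:CQ} holds at every point of $S(c)$ for $c\in W$. There is a dense open
definable set $G\subset W$, independent of the uncertainty set, with the following
properties.
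\begin{enumerate}
\item[(i)] Conclusions (a)--(c) of Theorem \ref{thm:main} hold at every $c\in G$.
\item[(ii)] Suppose $f$ is regular at $x$ and $Q$ is regular at $z(x)$ whenever
$x\in S(c)$ and $c\in W$. Then for every uncertainty set $\DU$, the function
$\tilde v(\cdot,\DU)$ is locally Lipschitz on $G$ and has a Fr\'echet subgradient
at every point of $G$. Hence the conclusions of (d) hold at every $c\in G$, and
\eqref{eq:formula} holds at almost every $c\in G$.
\item[(iii)] If $\DU$ is definable, then no regularity is needed for
\eqref{eq:formula} to hold at generic $c\in G$, with $x_\epsilon$ unique for small
$\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Part (i):} The function $v$ is definable. So generically it is
$\mathcal C^2$ and the rank of its Hessian is locally constant. By monotonicity,
the quotients $\frac1t[f(x+tw)-f(x)]$ and $\frac1td_Q(z+tw)$ have limits, which
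gives assumption (2). Lemma \ref{lem:symgen}, applied to $(f,y)$ and
$(\iota_Q,z\circ y)$, gives a dense open definable set $G$ on which the second
alternative in (3) holds too.

\textbf{Part (ii):} The map $\Lambda$ is definable and does not depend on $\DU$. On
$G$ it has closed graph, and it has nonempty values by Corollary \ref{cor:dual}. By
\eqref{eq:e}, normals to $Q$ at points near $\bar z$ satisfy
$\lambda^T\bar Ae\le-|\lambda|$. So for $c'$ near $c$ and
$(\lambda_i)\in\Lambda(c')$, we have $\sum_i|\lambda_i|\le(c'+\eta)^Te$ for some
$\eta\in\partial f(y(c'))$. Thus $\Lambda$ is locally bounded. Shrink $G$ so that
Lemma \ref{lem:select} applies at each of its points.

Fix $\DU$ and $c'\in G$, and let $(\lambda_i)$ and $(u_i)$ attain the maximum in
Corollary \ref{cor:dual} at $c'$. Extend $(\lambda_i)$ to a selection by Lemma
\ref{lem:select}, keeping the $u_i$ fixed. The function
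$\sum_i\lambda_i(\cdot)^Tu_i(y(\cdot))$ lies below $\tilde v(\cdot,\DU)$ and agrees
with it at $c'$. Its gradient at $c'$ is therefore a Fr\'echet subgradient. These
subgradients are locally bounded as $c'$ varies.

It follows that $\tilde v(\cdot,\DU)$ is lower semicontinuous. It is upper
semicontinuous by Corollary \ref{cor:dual} and the properties of $\Lambda$. So it
is a continuous function whose lower Dini derivatives in all unit directions are
locally bounded below. Such a function is locally Lipschitz. By Rademacher's
theorem it is differentiable almost everywhere, and Theorem \ref{thm:main}(d)
applies.

\textbf{Part (iii):} Let $q(c,\epsilon):=\frac1\epsilon[v(c,\epsilon\DU)-v(c)]$,
taken to be $0$ if $\Phi(\epsilon\DU)=\emptyset$. This function is definable and
tends to $\tilde v(c,\DU)$ on $G$. Apply Lemma \ref{lem:limit}. For generic $c$ and
small $\epsilon$, the function $v(\cdot,\epsilon\DU)$ is differentiable at $c$, so
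its gradient is the unique robust solution. Hence
$\frac1\epsilon(x_\epsilon-\bar x)=\nabla_cq(c,\epsilon)\to\nabla_c\tilde v(c,\DU)$.
\end{proof}

\begin{rem}(The sharp case) Part (ii) also adds to \cite{Pan10} when the minimizer
is sharp. If $c\in G$ and $\bar\Gamma(c,\DU)$ is bounded for one uncertainty set,
then $J(c)=0$. So $\bar\Gamma(c,\DU)$ is a single point for every uncertainty set,
and the robust solution always has a derivative at $\epsilon=0$.
\end{rem}

\section{Limits of the first order approximation}\label{sec:limits}

In the examples below, $x=(s,t)\in\R^2$ and $W=\{c\mid c_1>0\}$. In the first two,
the only constraint is $s-\Delta b\ge0$ for $|\Delta b|\le\epsilon$, that is,
$s\ge\epsilon$. With this constraint, the function $f=\frac12t^2+|s|^{3/2}$
satisfies all our assumptions, and its robust value is
$v(c)+c_1\epsilon+\epsilon^{3/2}$. So our assumptions do not give a second order
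expansion of the value.

The first example, of a type familiar from \cite{GT77}, shows that symmetry cannot
be dropped from Theorem \ref{thm:main}, and that $G$ may be smaller than $W$ in
Theorem \ref{thm:generic}.

\begin{example}(Exceptional costs) Let $f(s,t)=\max\{t^2,s-t^2\}$, which is regular
and semialgebraic. Here $v(c)=-c_2^2/4$, so assumptions (1) and (2) hold. At
$c=(c_1,0)$ we have $\bar x=0$ and $df(0)(\gamma)=\max\{0,\gamma_1\}$, so
$\tilde v=c_1+1$. But $f\ge s/2$, with equality exactly when $t^2=s/2$. So the
robust value is $(c_1+\frac12)\epsilon$, attained at
$(\epsilon,\pm\sqrt{\epsilon/2})$. Conclusions (a), (b) and (c) all fail.
\end{example}

Next, definability cannot be replaced by convexity.

\begin{example}(A convex problem with no good cost) Let $\chi:\R\to[0,1]$ be
smooth, supported in $(\frac12,3)$ and equal to $1$ on $[1,2]$. Put
\[
g(s,t):=\psi(s)+\tfrac12\chi(s)\sin(t+\tfrac\pi2s),
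\]
where $\psi$ is smooth, convex, zero for $s\le\frac14$ and affine for $s\ge4$. Take
$\psi'$ and $\psi''$ so large on $[\frac12,3]$ that $g$ is nondecreasing in $s$ and
$\frac12t^2+g$ is convex. Define
\[
f(s,t):=\tfrac12t^2+\sum_{i\ge1}64^{-i}g(16^is,8^it).
\]
Since $\nabla g$ is bounded, $f$ is $\mathcal C^1$. The terms of the sum depend on
$t$ only in disjoint strips, and elsewhere they are convex functions of $s$. So the
partial sums, with $\frac12t^2$ included, have positive semidefinite Hessians, and
$f$ is convex.

For $c\in W$ we have $\bar x=(0,-c_2)$ and $x_\epsilon=(\epsilon,t_\epsilon)$. Take
$\epsilon=l\cdot16^{-i}$ with $l\in\{1,2\}$, and put $\theta:=8^i(t_\epsilon+c_2)$.
Stationarity in $t$ gives
\[
2|\theta|=|\cos(\theta-8^ic_2+\tfrac\pi2l)|\ge|\cos(\tfrac\pi2l-8^ic_2)|-|\theta|.
\]
For one of the two values of $l$, the last cosine has modulus at least $1/\sqrt2$.
Then $|\theta|\ge\frac15$, and $\frac1\epsilon|x_\epsilon-\bar x|\ge2^i/10$. So
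conclusion (a) and formula \eqref{eq:formula} fail for every $c\in W$.
\end{example}

Finally, at a kink of $\tilde v$ the tangential problems need not determine the
derivative, and every subgradient can occur.

\begin{example}(The inclusion in (d) is tight) Let $f=\frac12t^2$, and for
$\theta\in\R$ let $Q=\{(z_1,z_2)\mid z_1\ge\theta z_2|z_2|\}$. Impose
$(s+at,a)\in Q$ for $a\in\{0,\pm\epsilon\}$. Then $y(c)=(0,-c_2)$ and $z\circ y=0$.
Since $Q$ has a $\mathcal C^1$ boundary, all the assumptions of Theorem
\ref{thm:main} hold. The tangential problems do not depend on $\theta$, and
$\tilde v(c)=c_1|c_2|$. At $c=(c_1,0)$ we have
$\hat\partial\tilde v(c)=\{0\}\times[-c_1,c_1]$. The robust constraint is
$s\ge\epsilon|t-\theta\epsilon|$, so $x_\epsilon=(0,\theta\epsilon)$ whenever
$|\theta|\le c_1$. As $\theta$ varies, the derivative of the robust solution runs
through all of $\hat\partial\tilde v(c)$.
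\end{example}

\begin{thebibliography}{99}
\bibitem{BY23}K. Bai and J. J. Ye, \emph{Directional derivative of the value
function for parametric set-constrained optimization problems}, arXiv:2311.03604,
2023.

\bibitem{BGN09}A. Ben-Tal, L. El Ghaoui and A. Nemirovski, \emph{Robust
Optimization}, Princeton University Press, 2009.

\bibitem{BHS24}P. Bianchi, W. Hachem and S. Schechtman, \emph{Stochastic
subgradient descent escapes active strict saddles on weakly convex functions},
Math. Oper. Res. 49, 2024.

\bibitem{BDL11}J. Bolte, A. Daniilidis and A. S. Lewis, \emph{Generic optimality
conditions for semialgebraic convex programs}, Math. Oper. Res. 36, 55--70, 2011.

\bibitem{BDLS07}J. Bolte, A. Daniilidis, A. S. Lewis and M. Shiota, \emph{Clarke
subgradients of stratifiable functions}, SIAM J. Optim. 18, 556--572, 2007.

\bibitem{BS00}J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of
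Optimization Problems}, Springer, 2000.

\bibitem{CM17}T. C. Y. Chan and P. A. Mar, \emph{Stability and continuity in
robust optimization}, SIAM J. Optim. 27, 817--841, 2017.

\bibitem{Cla83}F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley,
1983.

\bibitem{DP11}A. Daniilidis and C. H. J. Pang, \emph{Continuity and
differentiability of set-valued maps revisited in the light of tame geometry},
J. London Math. Soc. 83, 637--658, 2011.

\bibitem{DDJ21}D. Davis, D. Drusvyatskiy and L. Jiang, \emph{Active manifolds,
stratifications, and convergence to local minima in nonsmooth optimization},
arXiv:2108.11832.

\bibitem{DDKL20}D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee,
\emph{Stochastic subgradient method converges on tame functions}, Found. Comput.
Math. 20, 119--154, 2020.

\bibitem{vdDM96}L. van den Dries and C. Miller, \emph{Geometric categories and
o-minimal structures}, Duke Math. J. 84, 497--540, 1996.

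\bibitem{DIL16}D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, \emph{Generic
minimizing behavior in semialgebraic optimization}, SIAM J. Optim. 26, 513--534,
2016.

\bibitem{GT77}J. Gauvin and J. W. Tolle, \emph{Differential stability in
nonlinear programming}, SIAM J. Control Optim. 15, 294--311, 1977.

\bibitem{GK16}H. Gfrerer and D. Klatte, \emph{Lipschitz and H\"older stability of
optimization problems and generalized equations}, Math. Program. 158, 35--75,
2016.

\bibitem{HN59}P. Hartman and L. Nirenberg, \emph{On spherical image maps whose
Jacobians do not change sign}, Amer. J. Math. 81, 901--920, 1959.

\bibitem{Loi98}T. L. Loi, \emph{Verdier and strict Thom stratifications in
o-minimal structures}, Illinois J. Math. 42, 347--356, 1998.

\bibitem{Pan10}C. H. J. Pang, \emph{First order dependence on uncertainty sets in
robust optimization}, arXiv:1006.1818, 2010.

\bibitem{R79}R. T. Rockafellar, \emph{Clarke's tangent cones and the boundaries
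of closed sets in $\R^n$}, Nonlinear Anal. 3, 145--154, 1979.

\bibitem{RW98}R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis},
Springer, 1998.

\bibitem{Sam47}P. A. Samuelson, \emph{Foundations of Economic Analysis}, Harvard
University Press, 1947.

\bibitem{Wer10}R. Werner, \emph{Costs and benefits of robust optimization},
Optimization Online preprint, 2010.
\end{thebibliography}
\end{document}
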